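# Top-K Frequent Itemsets from a Sample Logarithmic in K and the Average Transaction Length

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random transactions are needed to approximate the top-$K$ frequent itemsets of a dataset with $n$ items? Ravi Kiran proposed a negative border bound of order $\epsilon^{-2}\log(nK/\delta)$ for mining the sample directly. We show that this bound fails. For fixed $\epsilon\le1/10$ and large $K\le n$, direct mining can fail with order $\log K\log n$ transactions, however ties are broken.

We give a polynomial-time voting algorithm that avoids this product and removes the dependence on $n$. Let $L\ge1$ be a known bound on the average transaction length, and let $\epsilon\le1/10$ and $\delta\le1/2$. The algorithm returns an absolute $\epsilon$-approximation with probability $1-\delta$ from at most

$$\frac{1+O(\epsilon^{1/4})}{2\epsilon^2}\left(\sqrt{\ln\frac{8K}{\delta}}+\sqrt{\ln\frac{8(8L+K^2)}{\delta}}\right)^2$$

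transactions. For $K<2^L$ and small $\epsilon,\delta$, no algorithm has a better worst-case order. The leading constant is also optimal when $\delta$ is fixed, $\epsilon\to0$, $L\to\infty$ and $K^2\le L$.

For relative approximation, $O(\epsilon^{-2}\theta^{-1}\log(KL/(\theta\delta)))$ transactions suffice, where $\theta>0$ is the unknown $K$-th largest frequency. The corresponding negative border bound grows as $\theta^{-2}$.

## 1 Introduction

Frequent itemsets record which items tend to occur together in a collection of transactions, and association rules are built from them [1]. On a large dataset, much of the cost of finding them lies in reading the data. We study how little of the data must be read.

### 1.1 Top-K frequent itemsets mining

In the top-$K$ problem the user asks for the $K$ most frequent itemsets. The support threshold is then the $K$-th largest frequency $\theta$, which is not known in advance. An approximate answer may make mistakes on itemsets whose frequency is close to $\theta$. It must still contain at least $K$ itemsets, with accurate frequency estimates.

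### 1.2 Sampling for top-K frequent itemsets mining

Pietracaprina, Riondato, Upfal and Vandin [10] gave a sample size for itemsets of length at most $w$, known as the PRUV bound. Taking $w=\lfloor\log_2(K+1)\rfloor$ covers the unrestricted problem, at the price of a term $\log K\log n$. Riondato and Upfal [12] gave bounds linear in the VC-dimension $d_{VC}$ of the dataset, which can be as large as the transaction length.

Ravi Kiran [11] proposed taking the union bound only over the border of the top-$K$ family. This gives the bounds NBI$^a$ and NBI$^r$, which are logarithmic in $nK$. They are our starting point. Table 1 compares the results.

| Bound | Absolute | Relative |
|---|---|---|
| PRUV [10] | $\epsilon^{-2}(\log (K+1)\log n+\log\frac1\delta)$ | not given |
| VC-dimension [12] | $\epsilon^{-2}(d_{VC}+\log\frac1\delta)$ | $\epsilon^{-2}\theta^{-1}(d_{VC}\log\frac2\theta+\log\frac1\delta)$ |
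| NBI [11] (see Section 4.1) | $\epsilon^{-2}\log\frac{nK}\delta$ | $\epsilon^{-2}\theta^{-2}\log\frac{nK}\delta$ |
| This paper | $\epsilon^{-2}\log\frac{KL}\delta$ | $\epsilon^{-2}\theta^{-1}\log\frac{KL}{\theta\delta}$ |

Table 1: Sample size bounds, up to constant factors. One may always take $L\le n$.

### 1.3 Our Contributions

- We show that the NBI bounds do not hold for the top-$K$ itemsets of the sample, and that no tie-breaking rule repairs NBI$^a$ (Proposition 2).
- We prove an absolute bound with $L$ in place of $n$ and an explicit leading constant (Theorem 1).
- We prove a relative bound with $1/\theta$ in place of $1/\theta^2$. It includes the cost of estimating $\theta>0$ (Theorem 3).
- We prove lower bounds for all sampling algorithms (Theorems 2 and 4). They match the order of the absolute bound for $K<2^L$ and small $\epsilon,\delta$. For fixed $\delta$ and $\epsilon\to0$, they match the absolute constant when $K^2\le L\to\infty$, and the relative constant when $K^2\le L/\theta$ and $\theta\to0$.

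Both upper bounds use an algorithm we call TwoVotes. It mines many overlapping subsets of one small sample and accepts an itemset once two of them select it.

**Organization.** Section 2 defines the problem and Section 3 collects the tools. Sections 4 and 5 treat absolute and relative approximation, each with a tightness evaluation. Section 6 describes and analyses TwoVotes. Section 7 discusses related work and Section 8 concludes.

## 2 Problem Formulation

### 2.1 Top-K frequent itemsets

A dataset $D$ is a finite multiset of subsets of an item set $I$, called transactions. An itemset is a non-empty subset of $I$. Samples are drawn uniformly with replacement. Table 2 lists the notation. Throughout, $1\le K\le2^n-1$ and $0<\delta\le1/2$, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

| Quantity | Notation |
|---|---|
| Number of items | $n$ |
| Fraction of transactions of $D$, or of a sample $S$, containing $x$ | $f_D(x)$, $f_S(x)$ |
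| $K$-th largest itemset frequency in $D$ | $\theta=f_D^{(K)}$ |
| Known upper bound on the average length $\sum_{i\in I}f_D(\{i\})$ | $L\ge1$ |
| Error tolerance and failure probability | $\epsilon$, $\delta$ |
| A fixed family of exactly $K$ most frequent itemsets | $T$ |

Table 2: Summary of notation.

A family is *downward closed* if it contains every non-empty subset of each of its members. To define $T$, order the itemsets by decreasing $f_D$, with shorter itemsets first among ties, and take the first $K$. Then $T$ is downward closed, $f_D\ge\theta$ on $T$, and $f_D\le\theta$ outside $T$.

### 2.2 Absolute and relative ε-approximation

We treat both notions together. Put $\sigma(p)=1$ for absolute approximation. Put $\sigma(p)=p$ for relative approximation, where we assume $\theta>0$. Write $u=\sigma(\theta)$.

**Definition 1.** An $\epsilon$-approximation is a family $W$ of at least $K$ itemsets, with estimates $\hat f(x)\in[0,1]$, such that:

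- **C1:** $f_D(x)\ge\theta-\epsilon u$ for every $x\in W$;
- **C2:** $f_D(x)<\theta+\epsilon u$ for every $x\notin W$;
- **C3:** $|\hat f(x)-f_D(x)|\le\epsilon\,\sigma(f_D(x))$ for every $x\in W$.

These are the conditions of [10] in the absolute case and of [11] in both cases. In [11], $W$ consists of all itemsets whose sample frequency is at least the $K$-th largest, and $\hat f=f_S$.

## 3 Setup for the Analysis

### 3.1 Negative border

Let $G$ be downward closed. Its negative border $NB(G)$ consists of the minimal itemsets outside $G$ [14]. Every itemset outside $G$ contains a member of $NB(G)$.

**Lemma 1.** At most $\binom{|G|}2$ members of $NB(G)$ have two or more items.

*Proof.* Such a member $y$ is the union of $y\setminus\{i\}$ and $y\setminus\{j\}$ for distinct $i,j\in y$. These are two distinct members of $G$. ∎

### 3.2 Tail bounds

The factors $p$ in the next lemma will let us sum over items and obtain $L$ instead of $n$.

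**Lemma 2.** Let $X$ be the average of $s$ independent Bernoulli variables of mean $p$.

(a) If $b>0$ and $z=2sb^2\ge2$, then $\Pr(X\ge p+b)\le\min(1,8p)\,e^{-z}$.

(b) If $p\le v$, $0<b\le1$ and $2\le z\le svb^2/(2+b)$, then
$$\Pr(X\ge p+bv)\le(p/v)e^{-z},\qquad \Pr(X\le p-bv)\le e^{-z}.$$

(c) If $0<\eta\le1$ and $\gamma>0$, then each of the events $X\ge(1+\eta)p+\gamma$ and $X\le(1-\eta)p-\gamma$ has probability at most $e^{-s\eta\gamma}$.

*Proof.* We may assume $p>0$.

(a) Hoeffding [5, Theorem 1] gives the bound $e^{-z}$, which suffices for $p\ge e^{-2}$. For $p<1/2$ the same theorem gives the bound
$$\exp\left(-\frac{sb^2}{1-2p}\ln\frac{1-p}{p}\right).$$
Since $-\ln(1-p)\le2p\ln2\le2p\ln(1/p)$, this is at most $e^{-z\lambda}$ with $\lambda=\frac12\ln(1/p)$. For $p<e^{-2}$ we have $\lambda>1$, so $z\lambda\ge z+2(\lambda-1)$. The bound is then at most $e^2pe^{-z}$.

(b) The lower tail follows from the Chernoff bound $\exp(-s(bv)^2/(2p))$. For the upper tail, put $w=v/p\ge1$ and
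$$\phi(t)=\int_0^1\ln(1+t\xi)\,d\xi=\frac{(1+t)\ln(1+t)-t}{t}.$$
The Chernoff bound is $\exp(-svb\,\phi(bw))$. The function $\lambda\mapsto\phi(be^\lambda)$ is convex. Its derivative at $0$ is $\int_0^1\frac{b\xi}{1+b\xi}d\xi\ge\phi(b)/2$. Using the standard inequality $b\phi(b)\ge b^2/(2+b)$, we obtain
$$svb\,\phi(bw)\ge z\left(1+\tfrac12\ln w\right)\ge z+\ln w.$$

(c) For $|\lambda|\le1$ we have $\mathbb Ee^{\lambda sX}\le\exp(sp(e^\lambda-1))\le\exp(sp(\lambda+\lambda^2))$. Apply Markov's inequality with $\lambda=\pm\eta$. ∎

The lower bounds use two published facts.

**Fact 1** (Kolmogorov's converse exponential inequality [7, Lemma 8.1]). Let $Y$ be binomial with standard deviation $\tau$. If $z\to\infty$ and $z/\tau\to0$, then each of $\Pr(Y>\mathbb EY+z\tau)$ and $\Pr(Y<\mathbb EY-z\tau)$ is at least $\exp(-(1+o(1))z^2/2)$.

**Fact 2** (see [3]). For $k\ge2$ and $\epsilon$ below an absolute constant, learning an arbitrary distribution on $k$ points within total variation distance $\epsilon$, with probability $2/3$, requires $\Omega(k/\epsilon^2)$ samples.

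### 3.3 Accurate samples

**Definition 2.** For $a,b\ge0$, a sample $S$ is *$(a,b)$-accurate* if
$$|f_S(x)-f_D(x)|\le a\,\sigma(f_D(x))\quad\text{for all }x\in T,$$
$$f_S(y)\le f_D(y)+bu\quad\text{for all }y\in NB(T).$$

This condition says little about itemsets beyond the border, and on its own it does not make direct mining correct. The next proposition, proved in Section 6, supplies what is missing.

**Proposition 1.** Let $0<\epsilon\le\eta\le1/10$ and $0<u_0\le u$. Suppose $S$ is $(a,b)$-accurate with $a+b\le(1-6\eta)\epsilon$. Given $S,K,\epsilon,\delta,\eta,u_0$, the algorithm TwoVotes draws
$$\left\lceil\frac1\eta\right\rceil\left\lceil\frac{\ln(12K^5/\delta)}{\eta^2\epsilon u_0}\right\rceil$$
further transactions and returns exactly $K$ itemsets with estimates. These form an $\epsilon$-approximation with probability at least $1-\delta/4$. The running time is polynomial in $K$ and the size of the data read.

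The extra cost depends on neither $n$ nor $L$. For fixed $\eta$ it grows only as $1/\epsilon$.

### 3.4 Performance metric

We compare our bounds with the best possible worst-case sample size. Let $M^a(K,L,\epsilon,\delta)$ be the least $s$ for which some randomized algorithm, given $s$ sampled transactions, returns an absolute $\epsilon$-approximation with probability at least $1-\delta$ on every dataset of average length at most $L$.

Define $M^r(K,L,\theta,\epsilon,\delta)$ in the same way for relative approximation on datasets with $f_D^{(K)}=\theta$. Here the algorithm may know $\theta$. In the lower bounds, $L$ is an integer and $\theta$ is rational. We describe datasets as distributions with rational probabilities.

## 4 Absolute ε-approximation

### 4.1 The NBI bound

According to [11, Section 4.2.1], the top-$K$ itemsets of a sample of size
$$\text{NBI}^a=\frac2{\epsilon^2}\ln\frac{2K+nK(K+1)}\delta$$
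form an absolute $\epsilon$-approximation with probability $1-\delta$. The derivation compares frequent itemsets with border itemsets, using an inequality that requires their frequencies to differ by $\epsilon$. But a border itemset can have frequency arbitrarily close to $\theta$. Its supersets can then enter the sample's top $K$ even when they are much rarer in $D$.

**Proposition 2.**

(a) For $K=1$ and every $n$, there is a dataset on which the sample's top-$K$ family, with ties included, violates C1 for every sample of size $s<(1-\epsilon)n-1$. This holds for both absolute and relative approximation.

(b) Let $j\ge10$, $K=2^j-1\le n$ and $\epsilon\le1/10$. Suppose
$$\ln n\le s\le\frac{j}{60\epsilon}\ln\frac{2n}{3j}.$$
There is a dataset on which, with probability at least $1-7/j$, every choice of $K$ most frequent itemsets of a sample of size $s$ violates the absolute condition C1.

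*Proof.* (a) Take the $n$ transactions $I\setminus\{i\}$, so that $\theta=1-1/n$. The intersection $x$ of the sampled transactions has at least $n-s$ items. It satisfies $f_S(x)=1$ and $f_D(x)\le s/n<\theta-\epsilon\le(1-\epsilon)\theta$.

(b) Put $\lambda=s^{-1}\ln(2n/(3j))$, so that $60\epsilon/j\le\lambda\le1$. Include each item independently with probability $q=e^{-\lambda}$. Then $\theta=q$.

The number $Z$ of items present in every sampled transaction is binomial with mean $3j/2$. By Chebyshev's inequality, $j\le Z\le2j$ with probability at least $1-6/j$. In that case at least $K$ itemsets have sample frequency $1$, so all the chosen itemsets are subsets of these $Z$ items.

The number of such subsets with at most $j/5$ items, including the empty set, is at most $2^{2jH_2(0.1)}<2^j$, where $H_2$ is the binary entropy. So some chosen $x$ has more than $j/5$ items, and
$$\theta-f_D(x)\ge q(1-q^{j/10})\ge e^{-1}(1-e^{-6\epsilon})>\epsilon.$$
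Finally, replace $q$ by a sufficiently close rational number. ∎

For example, take $n=10^5$, $K=1$, $\epsilon=0.02$ and $\delta=0.01$. Both NBI$^a$ and NBI$^r$ are below $88{,}000$, so by (a) they fail with probability one.

In (b), take $n=K$ and fix $\epsilon,\delta$. Then NBI$^a$ grows linearly in $j$, while the range of failure extends to order $j^2$. A bound logarithmic in $nK$ therefore needs a different algorithm.

### 4.2 Bound based on average transaction length

Put
$$A=\ln\frac{8K}\delta,\qquad B=\ln\frac{8(\min(n,8L)+K^2)}\delta.$$

**Theorem 1.** Let $0<\epsilon\le\eta\le1/10$. An absolute $\epsilon$-approximation can be computed with probability at least $1-\delta$ from
$$\left\lceil\frac{(\sqrt A+\sqrt B)^2}{2(1-6\eta)^2\epsilon^2}\right\rceil+\left\lceil\frac1\eta\right\rceil\left\lceil\frac{\ln(12K^5/\delta)}{\eta^2\epsilon}\right\rceil$$
transactions, in time polynomial in $K$ and the size of the data read. For $\eta=\min(1/10,\epsilon^{1/4})$, this number is
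$$\bigl(1+O(\epsilon^{1/4})\bigr)\frac{(\sqrt A+\sqrt B)^2}{2\epsilon^2}=O\left(\frac1{\epsilon^2}\ln\frac{KL}\delta\right).$$

*Proof.* Draw a sample $S$ whose size $s$ is the first summand. Put $a=\sqrt{A/(2s)}$ and $b=\sqrt{B/(2s)}$, so that $a+b\le(1-6\eta)\epsilon$.

By Hoeffding's inequality, the first condition of Definition 2 fails with probability at most $2Ke^{-A}=\delta/4$.

For the second condition, apply Lemma 2(a) with $z=B\ge2$. The singletons of $NB(T)$ contribute at most $\min(n,8L)e^{-B}$. By Lemma 1, the other members contribute at most $K^2e^{-B}$. The sum is $\delta/8$.

Now apply Proposition 1 with $u_0=1$. The total failure probability is less than $\delta$. The ratio of the second summand to the first is $O(\epsilon/\eta^3)$, which gives the last assertion. ∎

For $n\ge16$ the leading term never exceeds NBI$^a$, because
$$\tfrac12(\sqrt A+\sqrt B)^2\le A+B\le\ln\frac{64K(n+K^2)}{\delta^2}\le2\ln\frac{2K+nK(K+1)}\delta.$$
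Fix $K,\delta$ and let $n\to\infty$. The ratio of the leading term to NBI$^a$ tends to $1/4$ if $L=n$, and to $0$ if $L=n^{o(1)}$.

### 4.3 Tightness evaluation

The next lemma serves both kinds of approximation. Its dataset is the one used in [10, Theorem 2]. Its threshold is a Bernoulli analogue of the Gaussian exact recovery threshold in [2].

**Lemma 3.** Suppose $n\to\infty$, $K\le n/2$, $p\in(0,1/2]$ is rational, $\Delta>0$ and $\Delta/p\to0$. There is a family of datasets with $\theta=p$ and average length at most $np$ with the following property. Finding $K$ itemsets of frequency at least $p-\Delta$, with probability at least $1/2$ on each dataset, requires
$$(1-o(1))\frac{2p(1-p)}{\Delta^2}\left(\sqrt{\ln K}+\sqrt{\ln n}\right)^2$$
transactions.

*Proof.* Choose a rational $q<p-\Delta$ with $p-q=(1+o(1))\Delta$. Let $U$ be a uniformly random set of $K$ items. Items occur independently, with probability $p$ in $U$ and $q$ outside $U$. Longer itemsets have frequency at most $p^2$, which is eventually below $p-\Delta$. So the task is to identify $U$.

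The posterior probability of a candidate for $U$ increases with the sum of its items' sample counts. The best rule therefore selects the $K$ largest counts. We show that this rule fails.

Fix $\rho\in(0,1/4)$ and put
$$H=\sqrt{2\ln K}+\sqrt{2\ln n},\qquad s=\left\lfloor(1-4\rho)^2H^2p(1-p)/\Delta^2\right\rfloor.$$
Let $\tau_p,\tau_q$ be the standard deviations of the two kinds of count. Then $\tau_q/\tau_p\to1$, $H/\tau_p\to0$ and $s(p-q)=(1-4\rho+o(1))H\tau_p$.

Put $z_1=(1-\rho)\sqrt{2\ln n}$. By Fact 1, each count outside $U$ exceeds $sq+z_1\tau_q$ with probability at least $n^{-(1-\rho)^2-o(1)}$. There are at least $n/2$ such counts and they are independent. So one of them does so with probability tending to one.

If $\ln K\ge\rho^2\ln n$, put $z_2=(1-\rho)\sqrt{2\ln K}$. Otherwise put $z_2=-\rho\sqrt{2\ln n}$. With probability tending to one, some count in $U$ is below $sp-z_2\tau_p$. This follows from Fact 1 in the first case and from Chebyshev's inequality in the second.

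In both cases $z_1+z_2\ge(1-3\rho)H$. Hence eventually $sq+z_1\tau_q>sp-z_2\tau_p$, and the best rule fails with probability tending to one. Fewer samples cannot help, and $\rho$ was arbitrary. ∎

**Theorem 2.**

(a) If $K\le L$, $L\to\infty$ and $\epsilon\to0$, then $M^a\ge(1-o(1))(\sqrt{\ln K}+\sqrt{\ln L})^2/(2\epsilon^2)$.

(b) If $K<2^L$ and $\epsilon,\delta\to0$, then $M^a\ge(2-o(1))\ln(1/\delta)/\epsilon^2$.

(c) If $K<2^L$ and $\epsilon,\delta$ are below absolute constants, then $M^a=\Theta(\epsilon^{-2}\ln(KL/\delta))$.

*Proof.* (a) Apply Lemma 3 with $n=2L$, $p=1/2$ and $\Delta=\epsilon$.

(b) Take two disjoint transactions with $L$ items each. Give them probabilities $(1\pm\epsilon')/2$ in an unknown order, where $\epsilon'>\epsilon$ is rational and $\epsilon'/\epsilon\to1$. Since $K<2^L$, we have $\theta=(1+\epsilon')/2$. By C1, an approximation identifies the more likely transaction.

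The best test for the order is majority. Its error is at least $\Pr(\mathrm{Bin}(s,(1-\epsilon')/2)>s/2)$. Fix $\rho\in(0,1)$ and take $s=\lfloor2(1-\rho)\ln(1/\delta)/\epsilon^2\rfloor$. By Fact 1 the error is at least $\delta^{1-\rho+o(1)}$, which eventually exceeds $\delta$.

(c) Theorem 1 gives the upper bound. For $K\ge4$, put $k=\lfloor\log_2K\rfloor<L$ and use $k+1$ items. Given a distribution $\pi$ on $\{1,\dots,k\}$, let the transaction $\{1,\dots,k\}\setminus\{i\}$ have probability $\pi(i)$. Fewer than $K$ itemsets occur, so $\theta=0$.

Give every unreported itemset the estimate $0$. By C2 and C3, we then know $f_D(x)=1-\pi(x)$ within $\epsilon$ for every itemset $x\subseteq\{1,\dots,k\}$. This determines $\pi$ within total variation distance $2\epsilon$. By continuity it is enough to consider rational $\pi$, so Fact 2 gives $M^a=\Omega(\epsilon^{-2}\ln K)$.

This also gives the term $\ln L$ when $L<K$. When $K\le L$ and $L$ is large, that term follows from (a). Part (b) gives the term $\ln(1/\delta)$, which absorbs bounded values of $\ln K$ and $\ln L$. ∎

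Thus, as $\epsilon\to0$, Theorem 1 uses $(1+o(1))M^a$ transactions in each of two regimes:

- $\delta$ is fixed, $L\to\infty$ and $K^2\le L$;
- $\delta\to0$, $K<2^L$ and $\ln(KL)=o(\ln(1/\delta))$.

## 5 Relative ε-approximation

An absolute guarantee says little when $\theta$ is comparable to $\epsilon$, as often happens in sparse datasets. We now bound the sample size for relative approximation without assuming that $\theta$ is known.

### 5.1 Bound for relative ε-approximation

Keep $A=\ln(8K/\delta)$, and put $B(t)=\ln\bigl(8(L/t+K^2)/\delta\bigr)$.

**Theorem 3.** Let $\epsilon\le1/10$ and $\theta>0$. There is an algorithm that is not given $\theta$ and that, with probability at least $1-\delta$, returns a relative $\epsilon$-approximation after drawing at most
$$\bigl(1+O(\epsilon^{1/4})\bigr)\frac{2\bigl(\sqrt A+\sqrt{B(\theta)}\bigr)^2}{\epsilon^2\theta}=O\left(\frac1{\epsilon^2\theta}\ln\frac{KL}{\theta\delta}\right)$$
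transactions. Its running time is polynomial in $K$ and the size of the data read.

### 5.2 Two phase sampling

We prove Theorem 3. As in [11], the first phase estimates $\theta$ and the second uses the estimate. Set $\eta=\min(1/10,\epsilon^{1/4})$.

**Phase I.** For $k=0,1,2,\dots$, put
$$v_k=2^{-k},\qquad z_k=\ln\frac{2^{k+3}(2K^2+2^kL)}\delta.$$
Draw $\lceil3z_k/(\eta^2v_k)\rceil$ fresh transactions. Compute their $K$-th largest itemset frequency $\theta_k$ by best-first search from the singletons. Stop at the first $k$ with $\theta_k\ge2v_k$, and set $\underline\theta=\theta_k/(1+\eta)$.

To analyse round $k$, let $v=\max(v_k,\theta)$. We apply Lemma 2(b) with $b=\eta$ and $z=z_k$.

If $\theta_k<\theta-\eta v$, some member of $T$ has sample frequency below $\theta-\eta v$. The count of each member stochastically dominates a binomial with success probability $\theta$. So this has probability at most $Ke^{-z_k}$.

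If $\theta_k>\theta+\eta v$, some itemset other than the first $K-1$ members of $T$ has sample frequency above $\theta+\eta v$. The same then holds for the last member of $T$ or for a member of $NB(T)$. All of these have true frequency at most $\theta$. By Lemmas 1 and 2(b), this has probability at most $(1+\binom K2+L/v)e^{-z_k}$.

Summing over $k$, with probability at least $1-\delta/4$ every round satisfies
$$|\theta_k-\theta|\le\eta\max(v_k,\theta).$$
On this event the phase cannot stop while $v_k>\theta$, and it has stopped once $v_k\le\theta/3$. Therefore
$$(1-2\eta)\theta\le\underline\theta\le\theta,$$
and the phase draws $O(B(\theta)/(\eta^2\theta))$ transactions.

**Phase II.** Condition on an outcome of Phase I with these properties. Draw a fresh sample $S$ of size
$$s=\left\lceil\frac{(2+\epsilon)\bigl(\sqrt A+\sqrt{B(\underline\theta)}\bigr)^2}{(1-6\eta)^2\epsilon^2\underline\theta}\right\rceil,$$
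and run TwoVotes with $u_0=\underline\theta$.

For the analysis, put
$$a=\sqrt{\frac{(2+\epsilon)A}{s\theta}},\qquad b=\sqrt{\frac{(2+\epsilon)B(\theta)}{s\theta}}.$$
Since $\underline\theta\le\theta$, we have $a+b\le(1-6\eta)\epsilon$.

For $x\in T$, apply Lemma 2(b) with $v=f_D(x)$, deviation $a$ and $z=A$. The first condition of Definition 2 fails with probability at most $2Ke^{-A}=\delta/4$.

For $y\in NB(T)$, apply it with $v=\theta$, deviation $b$ and $z=B(\theta)$. The second condition fails with probability at most $(L/\theta+K^2)e^{-B(\theta)}=\delta/8$.

Together with Phase I and Proposition 1, the failure probability is at most $7\delta/8$. Since $B(\underline\theta)\le B(\theta)+O(\eta)$, the total number of transactions is at most
$$\left(1+O\left(\eta+\frac{\epsilon^2}{\eta^2}+\frac\epsilon{\eta^3}\right)\right)\frac{2\bigl(\sqrt A+\sqrt{B(\theta)}\bigr)^2}{\epsilon^2\theta}.$$
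Our choice of $\eta$ completes the proof. ∎

### 5.3 Tightness evaluation

**Theorem 4.** If $\theta\le1/2$, $K\le L/(3\theta)$, $L/\theta\to\infty$ and $\epsilon\to0$, then
$$M^r\ge(1-o(1))\frac{2(1-\theta)}{\epsilon^2\theta}\left(\sqrt{\ln K}+\sqrt{\ln(L/\theta)}\right)^2.$$

*Proof.* Apply Lemma 3 with $n=\lfloor L/\theta\rfloor$, $p=\theta$ and $\Delta=\epsilon\theta$. ∎

Suppose $\delta$ is fixed, $\epsilon,\theta\to0$ and $K^2\le L/\theta$. Then the bound of Theorem 3 is $(1+o(1))M^r$. In this regime, knowing $\theta$ in advance would not improve even the leading constant.

## 6 The TwoVotes Algorithm

### 6.1 Overview

Every itemset $x\notin T$ contains a border itemset $y$, whose frequency an accurate sample does not overestimate by much. What remains is to control the *drop*
$$d(y,x)=f_D(y)-f_D(x).$$
This is the probability that a transaction contains $y$ but not $x$. A drop of order $\epsilon u$ can be detected with order $1/(\epsilon u)$ transactions. However, there are too many candidates $x$ for a union bound.

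We measure drops on small subsamples, called *samplets* as in [11]. Each samplet votes for $K$ itemsets. Two samplets overlap little, so a second vote acts as a nearly independent check of the first. We will show that $K^2+1$ samplets always produce $K$ itemsets with two votes. Because the check involves only pairs of samplets, all of them can be taken from one small array of transactions.

**Algorithm 1: TwoVotes**

**Data:** a sample $S$, sampling access to $D$, and $K,\epsilon,\delta,\eta,u_0$.

**Result:** $K$ itemsets with frequency estimates.

1. Let $J$ consist of $\min(K,n)$ items with the largest frequencies in $S$.
2. Put $\kappa=1-2\eta$, $m=\lceil1/\eta\rceil$ and $r=\lceil\ln(12K^5/\delta)/(\eta^2\epsilon u_0)\rceil$. Fill an array of $r$ rows and $m$ columns with fresh transactions.
3. For $t=1,2,\dots$, until at least $K$ itemsets have two or more votes:
   - Form a samplet $R_t$ by choosing one entry of each row, uniformly and independently.
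   - With $d_t(y,x)=f_{R_t}(y)-f_{R_t}(x)$, define the score of any itemset $x$ by
   $$g_t(x)=\min_{\emptyset\ne y\subseteq x}\{f_S(y)-\kappa\,d_t(y,x)\}.$$
   - Let the *ballot* $V_t$ consist of the $K$ highest-scoring itemsets contained in $J$. Break ties by a fixed order with shorter itemsets first. Give each member of $V_t$ one vote.
4. Return the first $K$ itemsets to receive a second vote, breaking ties within a round arbitrarily. If $x$ received its second vote in round $t$, report $\hat f(x)=\max(0,g_t(x))$.

### 6.2 Proof of Proposition 1

**Termination.** If $y\subseteq x\subseteq x'$, then $d_t(y,x')\ge d_t(y,x)$. Hence $g_t(x')\le g_t(x)$, and every ballot is downward closed.

Put $N=K^2+1$. For the analysis, generate $N$ ballots even if the algorithm stops earlier. The family $G$ of itemsets on at least two of them is downward closed.

Suppose $|G|<K$. Then every ballot has a member outside $G$, and so contains a member of $NB(G)$. By Lemma 1, at most $K+\binom{K-1}2\le K^2$ members of $NB(G)$ are subsets of $J$. One of them must lie on two ballots and hence belong to $G$, a contradiction. So the algorithm stops within $N$ rounds.

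**Running time.** For a singleton, $g_t(x)=f_S(x)$. For a longer itemset,
$$g_t(x)=\min\Bigl\{f_S(x),\ \min_{i\in x}\bigl[g_t(x\setminus\{i\})-\kappa\,d_t(x\setminus\{i\},x)\bigr]\Bigr\}.$$
To build a ballot, start from the empty family and repeatedly add the best subset of $J$ in its negative border. This takes $O(K^2)$ evaluations of the recurrence per round.

**Two good events.** Treat $S$ as fixed and put $\gamma=\eta\epsilon u$. Then $e^{-r\eta\gamma}\le\delta/(12K^5)$. For each $x\notin T$, fix a subset $y_x\in NB(T)$ of $x$. Consider the following events.

- **E1:** $d_t(y,x)\le(1+\eta)d(y,x)+\gamma$ for all $t\le N$ and all $x,y\in T$ with $y\subseteq x$.
- **E2:** $d_{t'}(y_x,x)\ge(1-\eta)^2d(y_x,x)-\gamma$ for all $t<t'\le N$ and all $x\in V_t\setminus T$.

Each samplet on its own consists of $r$ independent transactions from $D$. By Lemma 2(c), E1 fails with probability at most $NK^2e^{-r\eta\gamma}$.

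For E2, fix $t<t'$ and condition on the positions and contents of $R_t$. This determines $V_t$. The other array entries are still independent draws from $D$. Fix $x\in V_t\setminus T$. Count the rows in which $R_{t'}$ chooses a different position from $R_t$ and finds a transaction containing $y_x$ but not $x$. Conditionally, this count has distribution
$$\mathrm{Bin}\bigl(r,(1-1/m)\,d(y_x,x)\bigr),$$
and it is at most $r\,d_{t'}(y_x,x)$. Since $1-1/m\ge1-\eta$, Lemma 2(c) bounds the failure probability for this $x$ by $e^{-r\eta\gamma}$. There are at most $K$ choices of $x$, so E2 fails with probability at most $\binom N2Ke^{-r\eta\gamma}$.

We have $NK^2+\binom N2K\le3K^5$. Both events therefore hold with probability at least $1-\delta/4$. Assume from now on that they do.

**Scores inside $T$.** Let $x\in T$ and $\emptyset\ne y\subseteq x$, and write $d=d(y,x)$. We have $\sigma(f_D(y))\le\sigma(f_D(x))+d$, $a\le\eta$ and $\kappa(1+\eta)\le1-\eta$. Accuracy and E1 give
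$$\begin{aligned}f_S(y)-\kappa d_t(y,x)&\ge f_D(x)+d-a\sigma(f_D(x))-ad-(1-\eta)d-\gamma\\&\ge f_D(x)-a\sigma(f_D(x))-\gamma.\end{aligned}$$
Also $g_t(x)\le f_S(x)$ and $\gamma\le\eta\epsilon\,\sigma(f_D(x))$. Hence
$$|g_t(x)-f_D(x)|\le(a+\eta\epsilon)\,\sigma(f_D(x))\qquad\text{for all }x\in T.\tag{1}$$

**Scores on a ballot.** We claim that
$$g_t(x)\ge\theta-(a+\eta\epsilon)u\qquad\text{for all }x\in V_t.\tag{2}$$
It suffices to find $K$ itemsets contained in $J$ with at least this score. If all members of $T$ are contained in $J$, they qualify by (1). Otherwise $T$ contains a singleton $\{i\}$ with $i\notin J$. Then $|J|=K$, and every singleton of $J$ has score at least $f_S(\{i\})\ge\theta-au$.

**Conditions C1 and C3.** Replacing a negative estimate by $0$ only reduces its error, so we may work with the scores. Returned members of $T$ satisfy C1 by definition and C3 by (1).

Let $x\notin T$ be returned, and let $t'$ be the round of its second vote. Put $d=d(y_x,x)$ and $z=\theta-f_D(x)$. Since $f_D(y_x)\le\theta$, we have $0\le d\le z$. Accuracy, E2 and $\kappa(1-\eta)^2\ge1-4\eta$ give
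$$g_{t'}(x)\le f_D(y_x)+bu-(1-4\eta)d+\gamma\le f_D(x)+4\eta z+(b+\eta\epsilon)u.\tag{3}$$
Combining (2) and (3),
$$(1-4\eta)z\le(a+b+2\eta\epsilon)u\le(1-4\eta)\epsilon u.$$
So $z\le\epsilon u$, which is C1.

Now (3) gives $g_{t'}(x)-f_D(x)\le(b+5\eta\epsilon)u\le(1-\eta)\epsilon u$. In the other direction, (2) gives $f_D(x)-g_{t'}(x)\le(a+\eta\epsilon)u\le(1-\eta)\epsilon u$. By C1 and $\epsilon\le\eta$, we have $\sigma(f_D(x))\ge(1-\eta)u$. This proves C3.

**Condition C2.** Every $x'\notin T$ satisfies
$$g_t(x')\le f_S(x')\le f_S(y_{x'})\le\theta+bu.\tag{4}$$
Suppose $f_D(x)\ge\theta+\epsilon u$. Then $x\in T$. By (1) and $a+\eta\epsilon\le\epsilon\le\eta$,
$$g_t(x)\ge\theta+\epsilon u-(a+\eta\epsilon)(1+\epsilon)u\ge\theta+(\epsilon-a-2\eta\epsilon)u>\theta+bu.$$
Every item $i\in x$ therefore has $f_S(\{i\})\ge f_S(x)\ge g_t(x)>\theta+bu$. By (4), at most $K$ items have sample frequency above $\theta+bu$, so all of them lie in $J$. Thus $x\subseteq J$.

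Again by (4), only members of $T$ can score as high as $x$. Since $|T|=K$, the itemset $x$ lies on every ballot. It gets its second vote in round 2. At most $K$ itemsets do so, and all of them are returned. This proves C2 and the proposition. ∎

## 7 Related Work

Toivonen [14] used sampling together with the negative border to mine itemsets above a given support threshold. The observation in Lemma 1 is the one behind candidate generation in Apriori [1].

Pietracaprina et al. [10] introduced the absolute approximation used here. Besides the PRUV bound, they gave a progressive algorithm and a lower bound of order $\log n$ for direct mining with constant $K$, $w$ and $\epsilon$. Lemma 3 sharpens their construction and extends it to all algorithms.

Riondato and Upfal controlled all itemset frequencies at once, using the VC-dimension [12] and later Rademacher averages [13]. Our absolute bound has smaller order than the VC bound when $\log(KL)=o(d_{VC})$ and $\delta$ is fixed. For instance, the dataset of Proposition 2(a) has $d_{VC}=L=n-1$. The VC bound can be smaller when $d_{VC}$ is small, and data-dependent rules can stop earlier on favourable datasets. Our optimality statements concern the worst case.

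The closest work is that of Ravi Kiran [11]. From it we take the use of the negative border for the top-$K$ problem, the two phase plan for relative approximation, and the idea of voting over samplets. Its ItopK algorithm adapts VISTA [9], draws new transactions for each samplet, and is evaluated experimentally. Guarantees for it were left as future work. TwoVotes has such guarantees, but it uses different scores, overlapping samplets and a different stopping rule, so our proof does not cover ItopK.

Aggregation over overlapping subsamples is well established in learning. It appears in stability selection [8], in optimal PAC learning [4, 6], and in voting among models [15]. Checking the output of one subsample on data that only another subsample sees is also central to Hanneke's analysis [4]. What we add is the border argument that forces repeated votes, and a score that uses the samplets only to measure drops.

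## 8 Conclusions

Mining a sample directly cannot achieve the negative border bound. Voting over overlapping samplets achieves its order, replaces the number of items by the average transaction length, and saves a factor $1/\theta$, up to a logarithm, for relative approximation. In the regimes of Sections 4.3 and 5.3, the leading constants are optimal among all sampling algorithms.

We have not run experiments or optimized the lower-order terms, which are substantial at tolerances such as $\epsilon=0.02$. Reducing them is the main practical question. The exact constant for fixed $\delta$ and $K$ much larger than $\sqrt L$ also remains open.

## References

[1] R. Agrawal and R. Srikant. "Fast Algorithms for Mining Association Rules in Large Databases". In: VLDB (1994), pp. 487–499.

[2] C. Butucea, M. Ndaoud, N. Stepanova, and A. Tsybakov. "Variable selection with Hamming loss". In: Annals of Statistics 46 (2018). arXiv:1512.01832.

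[3] C. Canonne. "A short note on learning discrete distributions". arXiv:2002.11457 (2020).

[4] S. Hanneke. "The Optimal Sample Complexity of PAC Learning". In: Journal of Machine Learning Research 17 (2016). arXiv:1507.00473.

[5] W. Hoeffding. "Probability inequalities for sums of bounded random variables". In: Journal of the American Statistical Association 58 (1963), pp. 13–30.

[6] K. G. Larsen. "Bagging is an Optimal PAC Learner". In: COLT (2023). arXiv:2212.02264.

[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer (1991).

[8] N. Meinshausen and P. Bühlmann. "Stability selection". In: Journal of the Royal Statistical Society B 72 (2010), pp. 417–473.

[9] V. Pandit, J. Haritsa, and J. Mudireddy. "VISTA: A View of Effective Sampling for Frequent Itemset Mining". Draft (2014), as described in [11].

[10] A. Pietracaprina, M. Riondato, E. Upfal, and F. Vandin. "Mining top-K frequent itemsets through progressive sampling". In: Data Mining and Knowledge Discovery 21.2 (2010), pp. 310–326. arXiv:1006.5235.

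[11] Santosh Ravi Kiran P. "Sampling for Top-K Frequent Itemsets". Report, Dept. of Computer Science and Automation, Indian Institute of Science.

[12] M. Riondato and E. Upfal. "Efficient Discovery of Association Rules and Frequent Itemsets through Sampling with Tight Performance Guarantees". In: ACM Transactions on Knowledge Discovery from Data 8.4 (2014). arXiv:1111.6937.

[13] M. Riondato and E. Upfal. "Mining Frequent Itemsets through Progressive Sampling with Rademacher Averages". In: KDD (2015).

[14] H. Toivonen. "Sampling Large Databases for Association Rules". In: VLDB (1996), pp. 134–145.

[15] H. Qian, D. Ying, H. Lam, and W. Yin. "Subsampled Ensemble Can Improve Generalization Tail Exponentially". arXiv:2405.14741 (2024).
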